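# Goal-oriented Transmission Scheduling at Scale: A Square-root Law for Remote Estimation over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the scheduling of $N$ heterogeneous devices over $M$ fading channels when costs can grow exponentially with the age of information (AoI), as in remote estimation of unstable plants. We give an explicit scheduler, built from one timer per device, a first-come-first-served line and a bipartite matching. Its long-run cost is within a factor $\exp(O(\sqrt N/M+N/M^2))$ of the Whittle lower bound, and hence of the optimum. The assumptions are independent fading and uniform stabilizability of each device on its own. Relative to the Whittle bound, neither term in the exponent can be improved. For uniformly unstable plants and lossy links, we prove a converse that holds for every instance and every policy. It yields a square-root law: the Whittle bound is asymptotically attainable if and only if $M/\sqrt N\to\infty$, and below this scale it is too small by a factor $\exp(\Theta(N/M^2))$. We also determine the growth of the minimum mean-square error in terms of the spectral radii of the plants.

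## I. Introduction

A goal-oriented network is judged by the performance of the task it serves. In machine monitoring, that performance is often a function of the AoI of each device. When the monitored plants are unstable, every slot without an update multiplies the estimation error. Two questions then matter for a large network: **what is the smallest achievable error**, and **can a tractable scheduler attain it?**

### A. Scheduling for Remote Estimation

Wu *et al.* [1] formulated multi-sensor scheduling over lossy channels as an average-cost Markov decision process and derived Whittle indices for it. Liu *et al.* [2] characterized when some scheduler keeps the mean-square error (MSE) finite over Markov fading channels. Such stability conditions do not quantify the error. Dynamic programming does, but its complexity is exponential in the number of devices.

### B. Structure-guided Learning Solutions

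Chen *et al.* [3], [4] used monotonicity properties to guide deep reinforcement learning for systems in which every device–channel pair fades separately. Chen and Liu [5], whose work is our starting point, combined structural penalties with on-policy and off-policy training and reached 40 devices and 20 channels. They identify the need for a method that is both scalable and optimal. The learned policies carry no bound on their distance from the optimum.

### C. Initial Studies on Optimality at Scale

The standard benchmark is Whittle's relaxation [6], which imposes the channel constraint only on average. Weber and Weiss [7] proved that the index policy approaches this bound for finite-state arms, under a global attractor condition and with $M/N$ fixed. The asymptotic optimality statement in [1] appeals to that result.

Hong *et al.* [8] avoided the attractor condition by making real arms follow simulated ones, an idea we also use. Zhang *et al.* [9] obtained an $O(1/\sqrt N)$ gap for fully heterogeneous arms with finite state spaces, bounded rewards and budgets proportional to $N$. Maatouk *et al.* [10] proved many-user optimality results for linear AoI costs.

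These results do not cover exponential costs, for which a rare delay can dominate the mean. They also do not cover $M=o(N)$. Our contributions are as follows.

1. We give a scheduler whose cost is at most $\exp(C(\sqrt N/M+N/M^2))$ times the Whittle bound. All devices may differ, and no attractor condition is needed. For $N=2M$, the ratio used in [5], the relative loss is $O(1/\sqrt M)$.
2. We show that both terms in the exponent are necessary. For uniformly unstable plants and lossy links, the Whittle bound is asymptotically attainable exactly when $M/\sqrt N\to\infty$.
3. We determine the logarithm of the optimal MSE: an explicit leading term, and a correction of order $N/M^2$. For plants with a common growth rate, we also find the coefficient of the correction.

**Outline:** Section II gives the model, and Section III formulates the problem and its relaxation. Section IV states the results on the optimal cost. Section V presents the scheduler, and Section VI concludes. The longer proofs are in the appendices.

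## II. System Model

We use the model of [5], with $N$ devices, one destination and $M<N$ channels.

### A. Communication Model

In slot $t$, the link from device $n$ over channel $m$ has packet drop rate $\psi_{n,m,t}$, which takes finitely many values. The matrix of drop rates is i.i.d. over time and is observed before scheduling. Each channel carries at most one device, and each device uses at most one channel. Packet outcomes are conditionally independent and are known by the next slot.

In [5], every channel must be assigned. This makes no difference, because a scheduler can fill idle channels and ignore the extra deliveries, which only lower the AoI.

Let $\psi_n$ be the smallest drop rate available to device $n$, and let $p_n=1-\psi_n$. A link of device $n$ is *good* in a slot if its drop rate equals $\psi_n$.

**Assumption 1 (Frequency diversity).** The links fade independently, and each is good with probability at least $\eta>0$.

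Non-fading links with device-dependent drop rates, as in [1], are the case $\eta=1$.

### B. Goal-oriented Performance Metric

The AoI $\delta_{n,t+1}$ equals $1$ if device $n$ is delivered in slot $t$, and $\delta_{n,t}+1$ otherwise. Device $n$ incurs the cost $c_n(\delta_{n,t})$, where $c_n$ is positive, non-decreasing and unbounded.

**Assumption 2 (Individual stabilizability).** There are constants $a>1$, $K\ge1$ and $\kappa<1$ such that, for all $n$, $\delta\ge1$ and $t\ge0$,
$$c_n(\delta+1)\le a\,c_n(\delta),\qquad \psi_n^t\,c_n(\delta+t)\le K\kappa^t c_n(\delta).$$

In particular, $p_n\ge\underline p\triangleq1-\kappa$. Assumption 2 is in force throughout. The guarantee for our scheduler does not need the next assumption.

**Assumption 3 (Instability and losses).** There is $\theta>0$ such that, for all $n,\delta,t$,
$$c_n(\delta+t)\ge K^{-1}e^{\theta t}c_n(\delta),\qquad K^{-1}\le c_n(1)\le K,\qquad \psi_n\ge K^{-1}.$$

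**Example 1 (Remote state estimation [5]).** Sensor $n$ runs a steady-state Kalman filter with error covariance $\bar{\mathbf P}_n$. Its plant has system matrix $\mathbf A_n$, spectral radius $\rho_n>1$ and noise covariance $\mathbf W_n\succ0$. The remote MSE is
$$c_n(\delta)=\operatorname{Tr}\Big(\mathbf A_n^\delta\bar{\mathbf P}_n(\mathbf A_n^\delta)^\top+\sum_{s<\delta}\mathbf A_n^s\mathbf W_n(\mathbf A_n^s)^\top\Big).$$
By the Jordan form, this lies between constant multiples of $\delta^{k_n}\rho_n^{2\delta}$ for some $k_n\ge0$, with $k_n=0$ if $\mathbf A_n$ is diagonalizable.

Thus Assumptions 2 and 3 hold when $0<\psi_n\rho_n^2<1$. The upper inequality is necessary for finite MSE even with a dedicated channel. The constants are uniform, for example, over any finite catalogue of such plants, and over scalar plants whose parameters lie in a compact subset of this region.

**Notation.** The letter $C$ denotes constants that depend only on $\eta,a,K,\kappa,\theta$ and may change between occurrences. We write $u\asymp v$ if $v/C\le u\le Cv$, and set
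$$x\triangleq N/M^2 .$$

## III. Goal-oriented Transmission Scheduling

We minimize the long-run average cost. This is the metric by which the policies in [5] are evaluated, although they are trained with discounting.

**Problem 1.** For a given initial AoI vector, find
$$J^*=\inf_\pi J(\pi),\qquad J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{n=1}^N\mathbb E^\pi c_n(\delta_{n,t}),$$
where $\pi$ ranges over all causal, possibly randomized, policies.

### A. Relaxed Formulation

Call a non-negative sequence $\mu$ *admissible* for device $n$ if
$$\psi_n\mu(\delta)\le\mu(\delta+1)\le\mu(\delta)\quad\text{for all }\delta\ge1 .$$
Its *cost* is $\sum_\delta c_n(\delta)\mu(\delta)$ and its *load* is $\mu(1)/p_n$. Let $W(M')$ be the least total cost of admissible probability distributions $\mu_1,\dots,\mu_N$ with total load at most $M'$. The function $W$ is convex. The **Whittle bound** is $J_{\rm W}\triangleq W(M)$.

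Suppose $J(\pi)<\infty$. The time-averaged laws of the AoI vector are tight, because the costs are unbounded. Fix a limit point, with expectation $\bar{\mathbb E}$ and marginals $\mu_n$.

The transition rule makes each $\mu_n$ admissible. Since $\mathbb P(\delta_{n,t+1}=1)\le p_n\mathbb P(n\text{ is scheduled at }t)$, the total load is at most $M$. By Fatou's lemma, the total cost is at most $J(\pi)$. Hence
$$J^*\ge J_{\rm W}.$$

### B. Solution of the Relaxed Problem

Given a real $h\ge0$, let $Y$ have mean $h$ and take values in $\{\lfloor h\rfloor,\lfloor h\rfloor+1\}$. Suppose that device $n$ rests for $Y$ slots after each delivery and then transmits on a good link until it succeeds. The number $\tau\ge1$ of attempts is geometric with parameter $p_n$. With $\Phi_n(d)=\sum_{\delta\le d}c_n(\delta)$, the load and the cost are
$$r_n(h)=\frac1{1+p_nh},\qquad f_n(h)=p_nr_n(h)\,\mathbb E\,\Phi_n(Y+\tau).\tag{1}$$
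The optimality of such threshold rules in the relaxation is known [1]. We include a proof of the form we need.

**Lemma 1 (Threshold solution).** An admissible probability distribution has load $r_n(h)$ for some $h\ge0$, and its cost is at least $f_n(h)$. Consequently,
$$W(M')=\min\Big\{\sum_nf_n(h_n):\ \sum_nr_n(h_n)\le M'\Big\}.\tag{2}$$

*Proof.* Admissibility gives $0<\mu(1)\le p_n$, which determines $h$. The tails $S(k)=\sum_{\delta>k}\mu(\delta)$ satisfy $S(0)=1$ and
$$S(k+1)\ge\max\{S(k)-\mu(1),\ \psi_nS(k)\}.$$
The threshold rule has the admissible AoI law $p_nr_n(h)\mathbb P(Y+\tau\ge\delta)$, which satisfies this recursion with equality. By induction it has the smallest tails, and so the smallest cost. The minimum in (2) is attained because $f_n$ is continuous and tends to infinity. ∎

As a function of $r_n$, the cost $f_n$ is convex and piecewise linear. Thus (2) is solved by a search over one Lagrange multiplier.

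**Lemma 2 (Price of reserving channels).** If $\sum_nr_n(h_n)\le M$ and $y\ge0$, then
$$f_n(h_n+y)\le e^{ay}f_n(h_n),\qquad \sum_nr_n(h_n+y)\le\frac{M}{1+\underline p\,yM/N}.$$

*Proof.* We have $\Phi_n(d+1)\le(1+a)\Phi_n(d)$. Hence the piecewise linear function $G(h)=\mathbb E\Phi_n(Y+\tau)$ satisfies $G'\le aG$. Since $r_n$ decreases, the first claim follows.

For the second, $r_n(h_n+y)\le\phi(r_n(h_n))$, where $\phi(r)=r/(1+\underline p\,yr)$ is increasing and concave. Apply Jensen's inequality. ∎

## IV. Structural Properties of Optimal Cost

### A. Achievability of the Whittle Bound

**Theorem 1 (Near-optimal scheduling).** Under Assumptions 1 and 2, if $M\ge C$, the scheduler $\pi$ of Section V satisfies
$$J_{\rm W}\le J^*\le J(\pi)\le\exp\!\Big(C\Big(\frac{\sqrt N}{M}+\frac N{M^2}\Big)\Big)J_{\rm W}.$$

*Proof.* See Section V-B. ∎

### B. Converse and the Square-root Law

**Theorem 2 (Converse for every instance).** Under Assumptions 2 and 3, if $N\ge CM$, then
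$$\frac{J^*}{J_{\rm W}}\ge1+\frac1C\exp\Big(\frac xC-\frac Cx\Big).$$

*Proof.* See Appendix B. ∎

Theorem 2 shows that the term $N/M^2$ in Theorem 1 is necessary. The other term is necessary as well.

**Proposition 1 (Tightness for small $x$).** For all $N\ge2M$, there is a system satisfying Assumptions 1–3 with absolute constants for which
$$J^*/J_{\rm W}\ge1+\sqrt x/C .$$

*Proof.* See Appendix C. ∎

For these systems, once $M\ge C$, the three results together give $\ln(J^*/J_{\rm W})\asymp\sqrt x+x$.

**Corollary 1 (Square-root law).** Consider any sequence of systems with $N\to\infty$ that satisfy Assumptions 1–3 with common constants. Then
$$\frac{J^*}{J_{\rm W}}\to1\iff\frac M{\sqrt N}\to\infty,\qquad\quad\frac{J^*}{J_{\rm W}}\to\infty\iff\frac M{\sqrt N}\to0 .$$
In the first case, the scheduler of Section V is asymptotically optimal.

*Proof.* Pass to a subsequence on which $x$ converges in $[0,\infty]$. If the limit is finite, then $M\to\infty$ and Theorem 1 applies. If the limit is positive, then $N/M=\sqrt{xN}\to\infty$ and Theorem 2 applies. ∎

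**Remark 1 (Why $\sqrt N$?).** Updating every device takes on the order of $N$ transmissions. Packet losses make this number fluctuate by $\sqrt N$, which amounts to $\sqrt N/M$ slots. Each extra slot multiplies the cost of an unstable plant by a constant. The fluctuations therefore matter once they reach one slot, even if that is a vanishing fraction of the update period.

### C. Growth of the Minimum MSE

**Corollary 2 (Growth law).** Suppose Assumptions 1–3 hold, $M\ge C$, and $K^{-1}\le c_n(\delta)/\rho_n^{2\delta}\le K$. Let
$$L=\frac2M\sum_{n=1}^N\frac{\ln\rho_n}{p_n}.$$
Then
$$\frac{N}{CM^2}-C\ \le\ \ln J^*-L-\ln M\ \le\ \frac{CN}{M^2}+C .$$

*Proof.* By Theorems 1 and 2, it suffices to show that $J_{\rm W}\asymp Me^L$. Put $\theta_n=2\ln\rho_n\in[\theta,\ln a]$. From (1),
$$f_n(h)\asymp r_n(h)e^{\theta_nh}\asymp r_n(h)\exp\frac{\theta_n}{p_nr_n(h)}.$$
The choice $h_n=L/\theta_n$ is feasible and costs at most $CMe^L$.

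Conversely, take a feasible choice with total load $M/w$, where $w\ge1$. By Jensen's inequality, it costs at least $C^{-1}(M/w)e^{Lw}\ge C^{-1}Me^L\min\{1,L\}$. Finally, $L\ge\theta$. ∎

**Proposition 2 (Exact exponent for a common growth rate).** Suppose the links do not fade and $K^{-1}\le c_n(\delta)e^{-\theta\delta}\le K$ for all $n,\delta$. For every $M\ge1$,
$$\ln J^*=\sum_{n=1}^N\ln\frac{p_ne^{\theta/M}}{1-\psi_ne^{\theta/M}}+O(\ln N).$$
In particular,
$$\ln J^*=\frac\theta M\sum_n\frac1{p_n}+\frac{\theta^2}{2M^2}\sum_n\frac{\psi_n}{p_n^2}+O\Big(\frac N{M^3}+\ln N\Big).$$

*Proof.* See Appendix D. ∎

## V. Timer-guided Scheduling

### A. Proposed Algorithm

Each device has a timer that simulates its threshold rule without contention. As in [8], real and simulated packet outcomes agree whenever the device transmits, so the timers remain independent.

Independent timers make the demand fluctuate by about $\sqrt M$ in each slot. Reserving that many channels is too expensive, since Lemma 2 would give a factor $\exp(O(N/M^{3/2}))$. We instead reserve fewer channels and let a waiting line absorb the fluctuations.

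**Algorithm 1** (input: mean rests $h_1,\dots,h_N$). Draw the timers independently from their stationary laws under step 4, and start with an empty line. In each slot $t$:

1. Devices with timer zero that are not in the line join its back, in uniformly random order.
2. The first $M$ devices in the line are *selected*, or all of them if there are fewer.
3. If the selected devices can be matched to distinct channels over good links, they transmit, and the delivered ones leave the line. Otherwise the slot is an *outage* and nobody transmits.
4. Each positive timer decreases by one. For each timer that was zero, let $\zeta_{n,t}$ be the delivery indicator if the device transmitted, and a simulated Bernoulli$(p_n)$ variable otherwise. If $\zeta_{n,t}=1$, reload the timer with a fresh rest $Y$ of mean $h_n$.

A device stays in the line until it is really delivered, even if its timer has been reloaded. Each slot requires $O(N)$ bookkeeping operations and one bipartite matching of size at most $M\times M$.

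### B. Performance Guarantee

**Theorem 3 (Guarantee for each device).** Under Assumptions 1 and 2, there are constants $\sigma_0$ and $C$ such that the following holds. If $M\ge C$, $\sigma_0\le\sigma\le2\sqrt M$ and $\sum_nr_n(h_n)\le M-\sigma$, then the average cost of every device $n$ under Algorithm 1 is at most
$$(1+C/\sigma)f_n(h_n).$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Let $(h_n^*)$ solve (2) for $M'=M$. Run Algorithm 1 with $h_n=h_n^*+y$, where
$$\sigma=\sigma_0+\frac M{\sqrt N},\qquad y=\frac{\sigma N}{\underline p\,M(M-\sigma)}.$$
For $M\ge C$ we have $\sigma\le2\sqrt M\le M/2$. By Lemma 2, the total load is at most $M-\sigma$. Theorem 3 and Lemma 2 then give
$$J(\pi)\le(1+C/\sigma)e^{ay}J_{\rm W}.$$
Finally, $1/\sigma\le\sqrt x$ and $y\le C(x+\sqrt x)$. ∎

**Remark 2 (Role of instability).** For linear costs, multiplying $h_n+1/p_n$ by $M/(M-\sigma)$ multiplies $f_n$ by at most the same factor. Theorem 3 with $\sigma=\sqrt M$ then gives a relative gap $O(1/\sqrt M)$ for every $N$. Thus the threshold at $\sqrt N$ does not arise for linear AoI.

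## VI. Conclusion

For remote estimation over independently fading channels, an explicit scheduler is asymptotically optimal whenever the number of channels grows faster than the square root of the number of devices. Below that scale, packet losses make the optimal MSE exceed the Whittle bound by a factor $\exp(\Theta(N/M^2))$. Our constants are not optimized, and we make no numerical claim at a particular network size. Open directions include the exact coefficient of $N/M^2$ for unequal growth rates, and achievability under correlated fading.

## Appendix A: Proof of Theorem 3

We realize the system with independent Bernoulli$(p_n)$ variables $\zeta_{n,t}$, which serve as both real and simulated outcomes. Each timer is a function of its own initial state, variables $\zeta_{n,t}$ and rests. The timers are therefore independent and stationary.

An $M\times M$ bipartite graph without a perfect matching has an empty $k\times(M-k+1)$ block, by Hall's theorem. The selected devices are determined before the current fading is observed. A union bound thus shows that, for $M\ge C$, the conditional probability of an outage is at most
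$$2\sum_{k\ge1}\big(M^2e^{-\eta M/2}\big)^k\le\xi\triangleq4M^2e^{-\eta M/2}.\tag{3}$$

**Lemma 3 (Concentration of a timer).** Let $A$ count the zeros of a stationary timer with load $r$ in $k$ consecutive slots. For $|s|\le1/C$,
$$\mathbb Ee^{s(A-rk)}\le e^{Cs^2rk}.$$

*Proof.* Let $w_t$ be the timer, so that $0\le rw_t\le C$. Define
$$d_t=\mathbb 1(w_t=0)-r-r(w_{t+1}-w_t).$$
If $w_t>0$, then $d_t=0$. If $w_t=0$, then $d_t=1-r-r\zeta_tY$, which is bounded and has conditional mean zero. With $S=\sum_{t<k}d_t$, Hoeffding's lemma gives a constant $C'$ such that
$$\mathbb Ee^{2vS-4C'v^2A}\le1 .$$

The variable $\Gamma=r(w_k-w_0)$ is bounded and centered. Stationarity gives $\mathbb E|w_1-w_0|=2\mathbb E(w_0-w_1)^+\le2$, so $\mathbb E|\Gamma|\le2rk$. Hence $\mathbb Ee^{2v\Gamma}\le e^{Cv^2rk}$ for $|v|\le1$.

Since $A-rk=S+\Gamma$, the Cauchy–Schwarz inequality yields
$$\mathbb Ee^{(v-2C'v^2)(A-rk)}\le e^{Cv^2rk}.$$
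Every sufficiently small $s$ equals $v-2C'v^2$ for some $|v|\le2|s|$. ∎

Fix a device $i$. Let $\mathbb E_i$ and $\mathbb P_i$ be conditional on its initial timer, all its rests and all the variables $\zeta_{i,t}$. Let $Q_t$ be the number of unselected devices in the line in slot $t$.

**Lemma 4 (Length of the line).** There is a constant $C_1$ such that, for $M\ge C$, $4\le\sigma\le2\sqrt M$ and $s=\sigma/(C_1M)$,
$$\mathbb E_ie^{sQ_t}\le C\quad\text{for all }t .$$

*Proof.* All counts and sums in this proof, other than $Q_t$, exclude device $i$.

*Step 1: A recursion.* Let $A_u$ be the number of zero timers in slot $u$, and put $\tilde A_u=A_u-\mathbb EA_u$. Call a device *late* if it is in the line with a positive timer. Let $X_u$ be the number of late devices, and let $V_u$ be the sum of $1/p_n$ over them. Then $V_0=0$ and $\underline pV_u\le X_u\le V_u$.

A device can become late only if it has timer zero, does not transmit, and has $\zeta_{n,u}=1$. A transmitting late device leaves if $\zeta_{n,u}=1$. Therefore
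$$V_{u+1}-V_u\le\sum_{\substack{\text{timer zero,}\\ \text{not transmitting}}}\frac{\zeta_{n,u}}{p_n}\ -\sum_{\substack{\text{late,}\\ \text{transmitting}}}\frac{\zeta_{n,u}}{p_n}.$$
The conditional mean of the right side is $A_u$ minus the number of transmitting devices. Outside outages, that number is at least $\min\{M-1,A_u+X_u\}$.

Let $I_u$ indicate an outage, and let $\varepsilon_u$ be the centered part of the right side. It has at most $A_u+M$ bounded, conditionally independent terms. Hence its conditional moment generating function at $v$ is at most $e^{C'v^2(A_u+M)}$.

Put $U_u=\tilde A_u-\sigma+1$, so that $U_u\ge A_u-M+1$. We obtain
$$V_{u+1}\le V_u+\max\{U_u,-\underline pV_u\}+MI_u+\varepsilon_u .$$
For $V\ge0$, we have $V+\max\{U,-\underline pV\}\le\max\{V,|U|/\underline p\}+U$. Define $\Delta_u=\tilde A_u+\varepsilon_u+MI_u-1$. Iterating, and using $\sigma\ge4$, gives for $t\ge1$
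$$V_t\le\max_{0\le u<t}\Big\{\frac{|\tilde A_u|+\sigma}{\underline p}+\sum_{j=u}^{t-1}\Big(\Delta_j-\frac\sigma2\Big)\Big\}.\tag{4}$$

*Step 2: Interval sums.* There is a constant $C_0$ such that, for every interval of $k$ slots and $0\le v\le1/C$,
$$\mathbb E_i\exp\Big(v\sum\Delta_u\Big)\le e^{C_0v^2Mk},\tag{5}$$
and the same holds with $\pm\tilde A_u$ in place of $\Delta_u$.

For $\pm\tilde A_u$, use Lemma 3 and independence. For $\Delta_u$, apply Hölder's inequality with four equal exponents to the exponentials of
$$v\sum\tilde A_u,\qquad v\sum\varepsilon_u-4C'v^2\sum(A_u+M),\qquad 4C'v^2\sum(A_u+M),\qquad v\sum(MI_u-1).$$
The bound for $\tilde A_u$ handles the first and third factors. The fourth power of the second is a supermartingale. So is the fourth power of the last, since (3) gives $\xi(e^{4vM}-1)\le4v$ for $v\le\eta/16$ and $M\ge C$.

*Step 3: The maximum in (4).* We use dyadic chaining. Take $C_1=8C_0+2$. Then $s^2M\le1$ and $s\sigma\le2$. Choose $\ell=2^J$ with $1\le s^2M\ell<2$. Split the slots before $t$ into blocks of length $\ell$, counting backward, and pad the sequences with zeros at negative times.

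Fix a block and one of the sequences $\Delta$, $\tilde A$, $-\tilde A$. For $0\le j\le J$, let $Z_j$ be the largest positive part of its sums over the $2^j$ dyadic subintervals of length $\ell2^{-j}$. Put $\beta_j=1/((j+1)(j+2))$, so that $\sum_j\beta_j<1$. For any fixed $g>0$, Hölder's inequality and (5) give
$$\mathbb E_ie^{gs\sum_jZ_j}\le\prod_{j=0}^J\Big(2^{j+1}\exp\big(2C_0g^22^{-j}/\beta_j^2\big)\Big)^{\beta_j}\le C(g).\tag{6}$$
Here (5) applies for large $M$, because $s\le M^{-1/2}$ and $2^J\le2/s^2$ imply $gs/\beta_J\to0$ uniformly.

Every partial sum from an end of the block is at most $\sum_jZ_j$, and so is every single term. For block $k\ge0$, let $F_k$ be the maximum, over its slots $u$, of $(|\tilde A_u|+\sigma)/\underline p$ plus the sum of $\Delta$ from $u$ to the last slot of the block. By (6) and Hölder's inequality, $\mathbb E_ie^{4sF_k}\le C$.

Now (4), (5) and the Cauchy–Schwarz inequality give
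$$\mathbb E_ie^{2sV_t}\le C\sum_{k\ge0}\exp\big(k\ell(8C_0s^2M-s\sigma)\big)\le C\sum_{k\ge0}e^{-2k}.$$
Finally, $Q_t\le(A_t+X_t+1-M)^+\le|\tilde A_t|+V_t$. One more application of Cauchy–Schwarz proves the lemma. ∎

We now bound the cost of device $i$. Put $b=1+a$.

*Waiting time.* Suppose $i$ joins the line in slot $t$ and waits $B$ slots before being selected. In each waiting slot, $M$ devices ahead of it are selected. For $M\ge\alpha$, the number $D$ of departures in such a slot satisfies
$$\mathbb E[e^{-\alpha D/M}\mid\text{past}]\le\xi+e^{-\underline p\alpha/2}.$$
Choose a constant $\alpha$ that makes this at most $1/(2b)$ for $M\ge C$.

The event $B>k$ requires fewer than $Q_t$ departures in the first $k$ slots. Its conditional probability is thus at most $e^{\alpha Q_t/M}(2b)^{-k}$. Summing over $k$,
$$\mathbb E[b^B-1\mid\text{history through step 2 of slot }t]\le2b\,e^{\alpha Q_t/M}\,\mathbb 1(B>0).\tag{7}$$
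Set $\sigma_0=\max\{4,2\alpha C_1\}$, so that $\alpha/M\le s/2$.

*Probability of waiting.* Let $\mathcal B$ be the event that more than $(1-\underline p/4)M$ devices remain in the line after slot $t-1$. It requires either $Q_{t-1}>\underline pM/4$, or more than $(1-\underline p/2)M$ selected devices left undelivered. By Lemma 4, (3) and Hoeffding's inequality,
$$\mathbb P_i(\mathcal B)\le Ce^{-\sigma/C}.$$

Outside $\mathcal B$, if $Q_t>0$, at least $\underline pM/4$ devices join in slot $t$, and exactly $Q_t$ of them are unselected. Their order is uniform, so $i$ waits with conditional probability at most $CQ_t/M$.

Let $\mathcal G$ be the history of the timer of $i$, including its reloads, up to the start of slot $t$. Bounds under $\mathbb E_i$ also hold conditionally on $\mathcal G$. By (7), Lemma 4 and Cauchy–Schwarz,
$$\mathbb E[\mathbb 1(i\text{ joins at }t)(b^B-1)\mid\mathcal G]\le C\,\mathbb E\big[(Q_t/M+\mathbb 1_{\mathcal B})e^{sQ_t/2}\mid\mathcal G\big]\le C/\sigma.\tag{8}$$

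*Service time.* Once selected, $i$ stays selected until delivery. Suppose this takes $\tau$ attempts and $\Omega$ outage slots. Summing over the outages before each attempt gives, conditionally on the history at selection,
$$\mathbb E[b^\Omega\mathbb 1(\tau=k)]\le p_i\psi_i^{k-1}(1-b\xi)^{-k}.$$
For every integer $j\ge0$, Assumption 2 gives $\psi_i^{k-1}\Phi_i(j+k)\le Kk\kappa^{k-1}\Phi_i(j+1)$. Hence, for $M\ge C$,
$$\mathbb E[b^\Omega\Phi_i(j+\tau)]\le(1+C\xi)\,\mathbb E\Phi_i(j+\tau).\tag{9}$$

*Total cost.* If $i$ joins in slot $t>h_i+1$, its timer was last reloaded in slot $t-1-j$ with some value $j$. The device was in the line in that slot, so it was delivered then or later. The current interval between deliveries therefore has length at most $j+B+\Omega+\tau$. Its cost is at most $b^{B+\Omega}\Phi_i(j+\tau)$.

A reload with value $j$ in slot $t-1-j$ is a $\mathcal G$-measurable event of probability $p_ir_i(h_i)\mathbb P(Y=j)$. Charge the cost of each interval to the slot in which the device joins. By (1), (8), (9) and $\xi\le C/\sigma$, the expected charge per slot is at most $(1+C/\sigma)f_i(h_i)$.

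The intervals charged to slots $t\le h_i+1$ have finite expected cost, by (7), (9) and $Q_t\le N$. Every cost incurred before time $T$ is charged by time $T+h_i+1$. Dividing by $T$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Fix a policy with $J=J(\pi)<\infty$, and let $\bar{\mathbb E}$ and $\mu_n$ be as in Section III-A. Given integers $H_n\ge1$, call device $n$ *overdue* if $\delta_n\ge H_n$. Let $O$ count the overdue devices.

**Lemma 5 (Truncation).** One can write $\mu_n=\hat\mu_n+\nu_n$ with the following properties. The sequence $\hat\mu_n$ is admissible and has the same load as $\mu_n$. The sequence $\nu_n$ is a non-negative combination of geometric sequences of ratio $\psi_n$ that start above $H_n$. The masses $\omega_n$ of $\nu_n$ satisfy
$$\omega\triangleq\sum_n\omega_n\ge\bar{\mathbb E}(O-M)^+ .$$

*Proof.* Let $\hat\mu_n$ equal $\mu_n$ up to $H_n$ and continue geometrically with ratio $\psi_n$. Then
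$$\nu_n(\delta)=\sum_{H_n\le k<\delta}\big(\mu_n(k+1)-\psi_n\mu_n(k)\big)\psi_n^{\delta-k-1},$$
and $p_n\omega_n=\mu_n(\delta>H_n)-\psi_n\mu_n(\delta\ge H_n)$. At every time,
$$\mathbb P(\delta_{n,t+1}>H_n)\ge\psi_n\mathbb P(\delta_{n,t}\ge H_n)+p_n\mathbb P(n\text{ is overdue and unscheduled at }t).$$
At least $(O-M)^+$ overdue devices are unscheduled. Divide by $p_n$, sum over $n$ and average over time. ∎

*Step 1: Scales.* Put $R=N/M$, which we may assume exceeds a large constant. Define
$$H_n(\lambda)=\min\{\delta:c_n(\delta)\ge\lambda\},\qquad\varrho(\lambda)=\sum_n\frac1{p_nH_n(\lambda)}.$$
Assumptions 2 and 3 give $H_n(\lambda)\asymp1+\ln^+\lambda$, and $H_n(\lambda e^z)\le H_n(\lambda)+Cz$ for $z\ge1$. Choose $\Lambda$ with $\varrho(e\Lambda)\le M<\varrho(\Lambda)$. Then $\ln\Lambda\asymp R$.

Let $\mu_n^\circ$ be the threshold law with rest $H_n(e\Lambda)$. By (1) and the assumptions, its load is at most $C/R$ and its cost is at most $C\Lambda/R$. These laws have total load at most $M$, so
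$$J_{\rm W}\le CM\Lambda.\tag{10}$$

Lemma 2 with $y=1$ frees at least $\underline p/(2x)$ channels at a cost of at most $CJ_{\rm W}$. By convexity of $W$ and (10),
$$W(M+d)\ge J_{\rm W}-C\Lambda Rd\qquad(d\ge0).\tag{11}$$

Fix $z\in[1,R]$. Set $H_n=H_n(\Lambda e^z)\asymp R$ and $r_n^0=1/(p_nH_n)$. The choice of $\Lambda$ gives
$$\sum_nr_n^0\ge M-CMz/R.\tag{12}$$

*Step 2: Unserved overdue devices are costly.* The laws $\hat\mu_n+\omega_n\mu_n^\circ$ are admissible. Their total load is at most $M+C\omega/R$, and their total cost is at most $J-\omega\Lambda e^z+C\omega\Lambda$. By (11),
$$J-J_{\rm W}\ge\omega\Lambda(e^z-C).\tag{13}$$

If $\bar{\mathbb E}O\ge M$, then $J\ge M\Lambda e^z$, and (10) gives
$$J-J_{\rm W}\ge M\Lambda(e^z-C).\tag{14}$$
In Steps 3 and 4 we therefore assume $\bar{\mathbb E}O<M$.

*Step 3: There is little spare capacity.* Write $r_n=\mu_n(1)/p_n$. Since $\mu_n$ is non-increasing,
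$$\mu_n(\delta\ge k)\ge1-p_nr_nk .$$
Taking $k=H_n$ gives $\sum_n(r_n^0-r_n)^+\le CM/R$. Together with $\sum_nr_n\le M$ and (12), this gives $\sum_n(r_n-r_n^0)^+\le CMz/R$.

Let $T=\lfloor\min_nH_n/2\rfloor\asymp R$. Define the work due within $T$ slots by
$$F=\sum_n\frac{\mathbb 1(\delta_n\ge H_n-T)}{p_n}.$$
Taking $k=H_n-T$ in the same tail bound yields
$$\bar{\mathbb E}F\ge T\sum_nr_n^0-\sum_n(r_n-r_n^0)(H_n-T)\ge MT-C_2Mz\tag{15}$$
for a constant $C_2$.

*Step 4: No policy can prevent a shortfall.* Let $S$ be the sum of $1/p_n$ over all deliveries in slots $t,\dots,t+T-1$. We claim that, given any history before slot $t$, and for $0\le u\le MT/2$,
$$\mathbb P(S\le MT-u)\ge\chi(u)\triangleq C^{-1}e^{-Cu^2/N}.\tag{16}$$

Let $\mathbb Q$ be the law of these $T$ slots under the same policy when every success probability is multiplied by $1-\beta$, where
$$\beta=\frac{u+\sqrt{2MT}/\underline p}{MT}<1 .$$
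Under $\mathbb Q$, the compensator of $S$ is at most $(1-\beta)MT$, and its martingale part has variance at most $MT/\underline p^2$. By Chebyshev's inequality, the event $\mathcal E$ in (16) has $\mathbb Q(\mathcal E)\ge1/2$.

A transmission with success probability $p$ contributes at most $\beta^2p/(1-p)\le K\beta^2$ to the relative entropy. Since $MT\asymp N$, the chain rule gives
$$D(\mathbb Q\Vert\mathbb P)\le KMT\beta^2\le C(1+u^2/N).$$
The data processing inequality gives $D(\mathbb Q\Vert\mathbb P)\ge\mathbb Q(\mathcal E)\ln(1/\mathbb P(\mathcal E))-\ln2$. This proves (16).

A device counted in $F_t$ and not delivered in these slots is overdue at time $t+T$. Hence $O_{t+T}\ge\underline p(F_t-S)$, and
$$\mathbb E(O_{t+T}-M)^+\ge\chi(u)\,\mathbb E\big[\underline p(F_t-MT+u)-M\big].$$
Take $u=(C_2+2/\underline p)Mz$, which is allowed for $z\le R/C$. Averaging over $t$, and using (15) and Lemma 5, we obtain
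$$\omega\ge C^{-1}Me^{-Cz^2/x}.\tag{17}$$

*Step 5: Choice of $z$.* By (10), (13), (14) and (17), there are constants $z_0$ and $C_3$ such that, in both cases,
$$\frac J{J_{\rm W}}-1\ge\frac1C\exp\Big(z-\frac{C_3z^2}x\Big)\qquad\text{for }z_0\le z\le R/C_3 .$$
Choose $z=z_0+x/(4C_3)$. It lies in this range for large $R$, because $x\le R$. The exponent is then at least $x/(8C_3)-2C_3z_0^2/x$. Taking the infimum over policies proves the theorem. ∎

## Appendix C: Proof of Proposition 1

Take identical devices with $c(\delta)=(6/5)^\delta$ and non-fading links. Set
$$h=\lceil2(N/M-1)\rceil,\qquad p=\frac{N/M-1}{h}\in\Big[\frac13,\frac12\Big].$$
The assumptions hold with absolute constants, and $Nr(h)=M$.

The function $G$ in the proof of Lemma 2 is convex, and its left slope at $h$ is $g=\mathbb Ec(h+\tau)$. Moreover, $G(h)=\Phi(h)+g/p$. Put $\lambda=p(gh-\Phi(h))\ge0$. For every $h'\ge0$, convexity gives
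$$f(h')+\lambda r(h')=\frac{G(h')+\lambda/p}{h'+1/p}\ge g,$$
with equality at $h'=h$. Thus $J_{\rm W}=Ng-\lambda M=pMG(h)\le CMg$. By Lemma 1, the cost of any admissible sequence plus $\lambda$ times its load is at least $g$ times its mass.

Take any policy with finite cost $J$, and apply Lemma 5 with $H_n=h+1$. Each $\nu_n$ costs at least $\mathbb Ec(h+1+\tau)=6g/5$ per unit mass. Therefore
$$J+\lambda M\ge g(N-\omega)+6g\omega/5,$$
that is, $J-J_{\rm W}\ge g\omega/5$.

At times $t\ge h$, a device that is not overdue was delivered in the last $h$ slots. The number of deliveries in those slots is stochastically dominated by $S\sim\mathrm{Bin}(Mh,p)$, whose mean is $N-M$. Hence
$$\omega\ge\mathbb E(\mathbb ES-S)^+=\tfrac12\mathbb E|S-\mathbb ES|\ge\sqrt N/C .$$
The last step uses Hölder's inequality, $\operatorname{Var}S\asymp N$, and the bound $CN^2$ on the fourth central moment. It follows that $J/J_{\rm W}-1\ge\sqrt N/(CM)$. ∎

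## Appendix D: Proof of Proposition 2

Let $\tau_1,\dots,\tau_N$ be independent geometric variables with parameters $p_n$. Put $S=\sum_n\tau_n$ and $\Pi=\mathbb Ee^{\theta S/M}$. The first sum in the proposition is $\ln\Pi$. Assumption 2 implies $\psi_ne^\theta\le\kappa$.

*Upper bound.* Keep all devices in a line, serve the first $M$, and move delivered devices to the back. Each slot that a device spends waiting consumes $M$ attempts of devices ahead of it. By memorylessness, the time between deliveries of device $n$ is conditionally dominated by $\tau_n+\sum_{k\ne n}\tau_k/M$. Each such interval has expected cost at most $C\Pi$. Each device starts at most one interval per slot, so $J^*\le CN\Pi$.

*Lower bound.* From any slot $t$, the numbers of attempts needed for the next deliveries can be realized as $\tau_1,\dots,\tau_N$, whatever the policy. If $S>MT$, some device has AoI greater than $T$ at time $t+T$. Hence, for every integer $T\ge0$,
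$$J^*\ge K^{-1}e^{\theta T}\,\mathbb P(S>MT).$$

Under the law tilted by $e^{\theta S/M}/\Pi$, each $\tau_n$ is geometric with failure probability at most $\kappa$. So $S$ has mean at most $N/\underline p$ under that law, and Markov's inequality gives
$$\frac\Pi2\le\mathbb E\big[e^{\theta S/M}\mathbb 1(S\le2N/\underline p)\big]\le\sum_{0\le T\le CN}e^{\theta(T+1)}\mathbb P(S>MT)\le CNJ^*.$$

This proves the first formula. The second follows from the expansion $\ln\mathbb Ee^{s\tau_n}=s/p_n+s^2\psi_n/(2p_n^2)+O(s^3)$, which is uniform for $0\le s\le\theta$. ∎
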